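# A barrier to acceleration for convergent variable step-size linear multistep methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov's accelerated gradient method has been interpreted as a consistent and zero-stable variable step-size linear multistep method (VLM) for the gradient flow, whose growing step sizes explain its speed. We determine how much acceleration this mechanism can deliver on smooth convex functions. We treat explicit VLMs with any fixed number of steps whose worst-case error grows at most polynomially. Under the hypotheses of the classical convergence theorem for VLMs, the error after $n$ steps is at least $n^{-1-o(1)}$, so the exponent of gradient descent cannot be improved. We then allow arbitrary step-size ratios, assuming strong zero-stability and step sizes bounded below. The optimal exponent becomes $\log_2(1+\sqrt2)\approx1.2716$, and about $1.1195$ for rates valid at every iteration. The explicit Euler method attains both. Nesterov's method escapes these barriers because it is not zero-stable.

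## 1. Introduction

We consider the gradient flow
$$\dot x(t)=-\nabla f(x(t)),\qquad x(0)=x_0,$$
as a tool for minimizing an $L$-smooth convex function $f\colon\mathbb R^d\to\mathbb R$ with minimizer $x^*$. The flow satisfies $f(x(t))-f(x^*)=O(1/t)$, and gradient descent with a fixed step has the rate $O(1/n)$. Nesterov's accelerated gradient method (NAG-c) has the rate $O(1/n^2)$ [8]. Su et al. [12] related it to a second-order equation. Scieur et al. [11] proposed instead that acceleration is integration of the gradient flow itself, by a multistep method that tolerates larger steps. Nozawa et al. [10] developed this view for convex functions. They wrote NAG-c as a consistent two-step VLM with $h_n\propto n$, so that $t_n\propto n^2$, and suggested VLMs with more steps as a source of better methods.

This view raises a basic question: *how fast can a convergent multistep integrator of the gradient flow minimize $f$?*

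The answer is known for the explicit Euler method. Put
$$p=\log_2(1+\sqrt2).$$
The silver step sizes of Altschuler and Parrilo [1] give $O(n^{-p})$ for $n=2^j-1$, and Zhang et al. [15] obtained $O(n^{-2p/(1+p)})$ for all $n$. A series of lower bounds that began with Ma and Chen [6] (see also [5, 14]) led to the theorem of Jeong and Hong [4] that both rates are sharp. For the heavy-ball method, Ma and Zhang [7] proved the lower bound $\Omega(n^{-(1+\sqrt5)/2}/\log n)$.

These results do not cover general VLMs. A VLM uses each gradient several times with coefficients of either sign. It can take a long step, inspect the gradient there, and retract the step, which defeats instances built for gradient descent.

This paper makes three contributions.

(i) We show that NAG-c is not zero-stable, contrary to [10, Theorem 3.2] (Section 2.2).

(ii) We prove that no explicit VLM satisfying the classical convergence hypotheses improves the exponent $1$, unless its errors grow faster than every polynomial (Section 4).

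(iii) For unrestricted step-size ratios, we prove that $p$ and $2p/(1+p)$ are the optimal exponents among strongly zero-stable VLMs with any number of steps and step sizes bounded below (Section 5).

Several ingredients come from earlier work. Selecting long steps and multiplying their gains goes back to [6]. The gradual rotation of the gradient and the submodularity argument adapt ideas that we recall from the subsequent papers on gradient descent [5, 14]. We also use Nesterov's tridiagonal quadratic [9] and the interpolation viewpoint of [13]. The new ingredient is a way to make an arbitrary stretch of multistep iterations behave like one Euler step (Proposition 5.3). All lower bounds are proved in full.

## 2. VLMs

We scale so that $L=1$. Let $0=t_0<t_1<\cdots$ and $h_n=t_{n+1}-t_n$.

**Definition 2.1.** An explicit $k$-step VLM for the gradient flow is a recurrence
$$x_{n+1}+\sum_{j=0}^{k-1}\alpha_{j,n}x_{n-j}=-h_n\sum_{j=0}^{k-1}\beta_{j,n}\nabla f(x_{n-j})\qquad(n\ge0),\tag{2.1}$$
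in which terms with $j>n$ are absent and the coefficients and steps do not depend on $f$. Its worst-case error is
$$E_n=\sup_{d,\,f,\,x_0}\frac{f(x_n)-f(x^*)}{\|x_0-x^*\|^2}.$$

### 2.1. Consistency and stability

The method is *consistent* (of order one) if, for all $n$,
$$1+\sum_j\alpha_{j,n}=0,\qquad t_{n+1}+\sum_j\alpha_{j,n}t_{n-j}=h_n\sum_j\beta_{j,n}.$$

**Definition 2.2.** Consider real sequences that solve (2.1) with zero right-hand side for $n\ge m$ and satisfy $|x_{m-j}|\le1$ for $0\le j<k$. The method is *zero-stable* if $|x_n|\le M$ for all such sequences and all $n\ge m$, with $M$ independent of $m$. It is *strongly zero-stable* if also $|x_{n+1}-x_n|\le M\rho^{n-m}$ for some $\rho<1$.

All Adams-type methods are strongly zero-stable. So is every consistent, zero-stable two-step method with nonnegative momentum. Indeed, for a homogeneous solution with increments $d_n\ge0$, zero-stability gives $\sum_{l\ge n}d_l\le Cd_n$, and this forces geometric decay.

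**Definition 2.3.** A VLM is *admissible* if it is consistent and zero-stable, its coefficients are bounded, and $E_n=O(n^{C_0})$ for some $C_0$.

The first three conditions, together with $\sup_n h_{n+1}/h_n<\infty$, are the hypotheses on the method in the classical convergence theorem [3, Theorem III.5.8]. The last condition only excludes superpolynomial blow-up.

### 2.2. NAG-c is not zero-stable

The homogeneous recurrence of NAG-c is $x_{n+2}-x_{n+1}=\frac n{n+3}(x_{n+1}-x_n)$. Starting from $x_m=0$ and $x_{m+1}=1$, it gives
$$\lim_{n\to\infty}x_n=\sum_{j\ge m}\frac{m(m+1)(m+2)}{j(j+1)(j+2)}=\frac{m+2}2,$$
which is unbounded in $m$. In the proof of [10, Theorem 3.2] the momentum factor enters with the opposite sign, and the series becomes alternating. We show that no other choice of coefficients or steps can restore the proposed explanation, under the hypotheses below.

### 2.3. Main results

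**Theorem 2.1.** *If a VLM is admissible and $\sup_nh_{n+1}/h_n<\infty$, then for $n\ge2$,*
$$h_n\le e^{C\sqrt{\log n}},\qquad E_n\ge n^{-1}e^{-C\sqrt{\log n}}.$$

**Theorem 2.2.** *Let a VLM be admissible and strongly zero-stable, with $\inf_nh_n>0$.*

*(a) For every $\varepsilon>0$, we have $E_n\ge n^{-p-\varepsilon}$ for all sufficiently large $n$.*

*(b) If $E_n=O(n^{-\gamma})$, then $\gamma\le2p/(1+p)$.*

**Remark 2.1.** The Euler schedules of [1] and [15] attain these exponents. The silver schedule is admissible for the following reason. A silver block of length $2^j-1$ does not increase $R=\|x-x^*\|$ and ends with gradient norm $O((1+\sqrt2)^{-j}R)$ [2]. The long step after it therefore increases $R$ by at most a constant factor, and every prefix of length $n$ consists of $O(\log n)$ such pieces.

## 3. Hard instances for a VLM

Fix an admissible method and a horizon $N$. Steps beyond the horizon count as zero. The indices $0,\dots,N$ are called *nodes*. Constants $c,C>0$ never depend on $N$.

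### 3.1. Response to a prescribed gradient sequence

If the gradients in (2.1) are replaced by a sequence $g=(g_n)$, then
$$x_n=x_0-(Hg)_n,\qquad (Hg)_n=\sum_{j<n}H_{n,j}g_j .$$
Put
$$z_{n,m}=(H1_{[m,\infty)})_n-(t_n-t_m)_+,\qquad \bar h_m=t_{m+k}-t_m .$$

**Lemma 3.1.** *We have $z_{n,0}=0$, $|z_{n,m}|+|H_{n,m}|\le C\bar h_m$, and*
$$(Hg)_n=\sum_{j<n}h_jg_j+\sum_{1\le m<n}z_{n,m}(g_m-g_{m-1}).\tag{3.1}$$
*Under strong zero-stability, $|z_{n',m}-z_{n,m}|\le C\bar h_m\rho^{n-m}$ for $n'\ge n\ge m$.*

*Proof.* The sequence $z_{\cdot,m}$ vanishes up to index $m$. By consistency it solves the homogeneous recurrence, except in the steps $m\le n\le m+k-2$, where the residual is $O(t_{m+k-1}-t_m)$. There is no residual when $m=0$. Definition 2.2 now gives the bounds on $z$. Also $H_{n,m}=h_m+z_{n,m}-z_{n,m+1}$ for $n>m$. Summation by parts gives (3.1). ∎

### 3.2. Tests

A *test* consists of a point $x_0$, vectors $g_n$ and numbers $f_n$ for $0\le n\le N$. Set $x_n=x_0-(Hg)_n$ and $y_n=x_n-g_n$. Add a node $*$ at which $x,y,g,f$ all vanish, and define
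$$Q(i,j)=f_i-f_j-\langle g_j,y_i-y_j\rangle .$$
The function $Q$ is additive under orthogonal direct sums of tests. Multiplying the vectors by $\sqrt w$ and the values by $w$ multiplies $Q$ by $w$; we call $w$ the *weight*.

**Lemma 3.2.** *If $Q(i,j)\ge0$ for all $i,j$, then $E_n\|x_0\|^2\ge f_n=Q(n,*)$.*

*Proof.* Let $\psi(y)=\max_j\{f_j+\langle g_j,y-y_j\rangle\}$. Then $\psi(y_j)=f_j$, $g_j\in\partial\psi(y_j)$, and $\psi\ge\psi(0)=0$. The Moreau envelope $f=\min_y\{\psi(y)+\frac12\|\cdot-y\|^2\}$ is convex and $1$-smooth, with minimum $f(0)=0$. It satisfies $\nabla f(x_n)=g_n$ and $f(x_n)\ge f_n$. Hence the $x_n$ are the iterates of the method on $f$. ∎

The test $g_n=1$, $x_0=2(t_N+1)$, $f_n=y_n$ gives
$$E_N\ge\frac1{4(t_N+1)}.\tag{3.2}$$

The *seed test* is the run on $\lambda x^2/2$ from $x_0=1$, with $\lambda=c(1+t_N)^{-2}$ and $f_n=\frac12\lambda(1-\lambda)x_n^2$. It has $Q(i,j)=\frac12\lambda(1-\lambda)(x_i-x_j)^2$. Lemma 3.1 gives $x_n=1-\lambda t_n+O(\lambda^2t_N^2)$. So, for any fixed $\underline h>0$ and small enough $c$,
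$$Q(i,j)\ge c(1+t_N)^{-6}\quad\text{if }|t_i-t_j|\ge\underline h\text{, or if exactly one of }i,j\text{ is }*.\tag{3.3}$$

The next test is where explicitness enters.

**Lemma 3.3 (chain test).** *Let $S\subset[m,m+r)$, $s_n=1_S(n)$, $0<\vartheta\le1/16$ and $\mu=\vartheta/r^2$. Define the symmetric matrix $A$ on $\mathbb R^r$ by*
$$\langle Ax,x\rangle=\vartheta\sum_{l<r}(x^l-x^{l+1})^2+\vartheta(x^r)^2.$$
*Let $x_0=0$ and $g_n=Ax_n+s_ne_1$. For $n<m+r$,*
$$\langle\mathbf 1,g_n\rangle=s_n,\qquad\langle\mathbf 1,x_n\rangle=-(H1_S)_n.\tag{3.4}$$
*There are values $f_n$, vanishing for $n<m$, with $|f_n|\le\|x_n\|^2+32r/\mu$ and*
$$Q(i,j)\ge\frac\mu8\|x_i-x_j\|^2-\frac{32r}\mu|s_i-s_j|\quad\text{for all }i,j.\tag{3.5}$$

*Proof.* We have $\mu\preceq A\preceq4\vartheta$. The vector $x_n$ is supported on the first $(n-m)_+$ coordinates, and $A\mathbf 1=\vartheta e_r$. This proves (3.4).

Let $P=8/\mu$, let $U$ be the $P$-neighborhood of $\{x_n^1:n\in S\}$, and put $\chi(\xi)=\int_0^\xi1_U$. Then $|\chi|\le2rP$. Define
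$$f_n=\tfrac12\langle Ax_n,x_n\rangle+s_n\chi(x_n^1)-\tfrac12\|g_n\|^2.$$
With $d=x_i-x_j$,
$$Q(i,j)=\tfrac12\langle Ad,d\rangle-\tfrac12\|Ad+(s_i-s_j)e_1\|^2+\big[s_i\chi(x_i^1)-s_j\chi(x_j^1)-s_jd^1\big].$$
The first two terms sum to at least $\frac\mu4\|d\|^2-|s_i-s_j|$.

If $s_i=s_j$, the bracket vanishes unless $|d^1|>P$, and then it is at least $-|d^1|\ge-\frac\mu8\|d\|^2$. If $s_i\ne s_j$, it is at least $-2rP-|d^1|\ge-2rP-P-\frac\mu8\|d\|^2$. ∎

**Lemma 3.4 (cascade).** *Let $S_1,\dots,S_{q+1}$ be subsets of the last $r$ nodes, each containing $N$. Suppose that $|t_i-t_j|\ge1$ for all nodes $i\in S_1$, $j\notin S_1$. Suppose also that for $a\le q$,*
$$|(H1_{S_a})_i-(H1_{S_a})_j|\ge\Gamma\qquad(i\in S_{a+1},\ j\notin S_{a+1}).$$
*Then $E_N\ge c(1+t_N)^{-6}(2^{-16}\Gamma^2r^{-6})^q$.*

*Proof.* Take the direct sum of the seed test and the chain tests of $S_1,\dots,S_q$, with $\vartheta=1/16$. Choose the first weight so that (3.3) pays for the negative term in (3.5).

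By (3.4), the positive term of the $a$th chain is at least $\mu\Gamma^2/(8r)$ on pairs separated by $S_{a+1}$. It pays for the negative term of the next chain if consecutive weights have the ratio $\mu^2\Gamma^2/(256r^2)=2^{-16}\Gamma^2r^{-6}$. The positive term of the last chain is left over on the pair $(N,*)$. Apply Lemma 3.2. ∎

## 4. The barrier for bounded step-size ratios

*Proof of Theorem 2.1.* Let $h_{n+1}\le\Omega h_n$ with $\Omega\ge1$, and let $\Theta$ be a large integer. Suppose that $N-1$ is the first index with $h_{N-1}\ge\Theta^{10}$.

Let $m$ be the larger of $N-1-\Theta^2$ and the last index before $N-1$ whose step is at most $\Theta^9$. Put $\tau_n=t_n-t_m$ and $r=N-m+1\le\Theta^2+2$. In either case,
$$h_m\ge\Theta^9/\Omega,\qquad\tau_N\ge\Theta h_m.$$

Say that $S\subset(m,N]$ has *level* $\theta\ge h_m$ if it contains every node with $\tau_n\ge\theta$. For such a set, $T=H1_S$ satisfies
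$$|T_n-(\tau_n)_+|\le C\sum_{j\ge m,\ \tau_j<\theta}\bar h_j\le C_1\theta,$$
by Lemma 3.1 and the bound on the ratios.

The sequence $T$ has fewer than $r$ nonzero values. Hence it avoids some interval $(\xi,\xi+\theta/r)\subset(0,\theta)$. The set $S'=\{n:T_n>\xi\}$ has level $(C_1+1)\theta$, and $T$ separates it from its complement by at least $h_m/r$.

Start from $S_1=(m,N]$, which has level $h_m$. We can repeat the construction $q=\lfloor\log\Theta/\log(C_1+1)\rfloor$ times while keeping $N$ in the set. Lemma 3.4, with $\Gamma=h_m/r\ge c\Theta^7$, gives
$$E_N\ge c(N\Theta^{10})^{-6}(c\Theta^2)^q.$$
Admissibility now yields $\log^2\Theta\le C\log N$. This proves the bound on the step sizes, and (3.2) gives the bound on $E_n$. ∎

## 5. The barrier for arbitrary step sizes

Assume the hypotheses of Theorem 2.2, with $h_n\ge\underline h>0$. We may restrict attention to large $N$ with $E_N\le1/N$. For a small $\delta>0$, to be chosen in Section 5.4, put
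$$K=N^\delta,\qquad V=K^{31},\qquad\ell=\lceil\log^2N\rceil .$$
A quantity is *negligible* if it is $O(N^{-C})$ for every $C$. Both $\rho^\ell$ and $2^{-\ell}$ are negligible, and every fixed power of $\ell$ is $K^{o(1)}$. A step is *short* if it is at most $K$, and *long* otherwise.

On $f=\lambda x^2/2$ with $x_0=1$, the iterate $x_N$ is a polynomial $P(\lambda)$ of degree at most $N$, with $P(0)=1$ and $P'(0)=-t_N$. Since $0\le\lambda P^2\le2$ on $[0,1]$, two applications of Markov's inequality give $t_N\le CN^4$. Therefore the seed test has $Q(i,j)\ge N^{-C}$ for all $i\ne j$. Adding it repairs any negligible violation of $Q\ge0$.

### 5.1. Long steps are sparse

**Lemma 5.1.** *There is a constant $C_1$ with the following property. For every $m\le N-2\ell^{C_1}$ there is $d\in[\ell^{10},\ell^{C_1-10}]$ such that all steps with indices in $[m+d,m+d\ell^{10}]$ are short.*

*Proof.* For $K'\ge K$, call $n$ a *$K'$-drop* if $h_{n-1}\ge K'$ and $\bar h_n\le4kK'$. We claim that, for a constant $B$, no window of $K^{1/10}$ nodes contains $B$ such drops at mutual distance at least $\ell$.

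Suppose otherwise. Keep every $C'$th drop, where $C'$ is a large constant, and call these $n_1<n_2<\cdots$. Take the last of them as horizon, and let $S_a$ be the set of nodes from $n_a$ on. Write $T=H1_{S_a}$, and let $i<n_{a+1}\le j$.

- If $i\ge n_a+\ell$, the errors $z_{i,n_a}$ and $z_{j,n_a}$ differ negligibly. Hence $T_j-T_i\ge K'/2$.
- If $i<n_a+\ell$, then $t_j-\max(t_i,t_{n_a})\ge(C'-1)K'$, while the errors are $O(K')$. The same bound follows.

Lemma 3.4 then produces a worst-case error of at least $N^{-C}K^{B/C'-2}$. For large $B$ this contradicts admissibility, which proves the claim.

From a long step, move to one of the next $k$ steps whenever one of them is more than twice as large. After $O(\log N)$ moves we reach a step that ends at a $2^jK$-drop, for some $j=O(\log N)$. By the claim, a window of $K^{1/10}/2$ nodes thus contains $O(\ell\log^2N)\le\ell^3$ long steps. Consequently, every long step is followed within $O(\ell^3)$ indices by $k$ consecutive short steps, and hence by a $K$-drop.

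If each of the intervals with $d=\ell^{10},\ell^{20},\dots,\ell^{20B}$ contained a long step, alternate intervals would supply $B$ well-separated $K$-drops. This contradicts the claim. ∎

Call $m$ *regular* if the steps with indices $m-1,\dots,m+2\ell$ are short and
$$\bar h_m\le3kh_{m-1},\qquad t_{m+2\ell}-t_{m+\ell}\ge\frac{\ell\,\bar h_m}{4k}.\tag{5.1}$$

**Lemma 5.2.** *Every run of $\ell^2$ short steps contains a regular index.*

*Proof.* Start in the middle of the run. Move from $n$ to $n'$ whenever $|n'-n|\le3\ell$ and $\bar h_{n'}<\bar h_n/2$. This stops after $O(\log N)$ moves, at some $n$ well inside the run.

Since $\bar h_{n-k}\ge\bar h_n/2$, there is a last index $m-1\in[n-k,n)$ with $h_{m-1}\ge\bar h_n/(2k)$. Then $\bar h_m\le\frac32\bar h_n$ and $t_{m+2\ell}-t_{m+\ell}\ge\lfloor\ell/k\rfloor\bar h_n/2$. These imply (5.1). ∎

### 5.2. Reduction to cells

**Proposition 5.3.** *The nodes can be partitioned into intervals, called cells, with the following properties. Each cell has more than $2\ell$ nodes, and each cell except the first begins at a regular index. For each cell $J$, with first node $m$ and $\tau_i=t_i-t_m$, there is a test with $x_0=0$ such that*
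$$Q(i,j)\ge K^{-30}\tau_i^2-1\qquad(i\in J,\ j\notin J),\tag{5.2}$$
*and $Q(i,j)\ge0$ up to a negligible error for all other pairs.*

*Proof.* Let $m$ be zero or regular. We construct the cell that begins at $m$. We use chain tests with $\vartheta=K^{-3}$ and $r\le2\ell^{C_1}$, for which (3.5) gives
$$Q(i,j)\ge K^{-4}\|x_i-x_j\|^2-K^4|s_i-s_j|.\tag{5.3}$$
If $S=J$, then (3.4) gives $\|x_n\|\ge(\tau_n-CK)/\sqrt r$ on $J$.

It suffices to find a test that is nonnegative, up to negligible errors, on pairs not separated by $J$, and that satisfies
$$\min\{Q(n,j),Q(j,n)\}\ge K^{-24}\|x_n\|^2-3K^4\qquad(n\in J,\ j\notin J).\tag{5.4}$$
Here $x_n$ refers to the chain test. Indeed, subtracting $3K^4$ from the values on $J$ and applying the weight $1/(7K^4)$ then gives the proposition.

If $m>N-2\ell^{C_1}$, take $J=S=[m,N]$. All other nodes have $x_j=0$, so (5.4) holds.

Otherwise, take $d$ from Lemma 5.1 and put $r=d\ell^9$. If $\tau_{m+r}\le K^{15}$, end the cell just before a regular index in $[m+d,m+r)$ and use the zero test. Assume from now on that $\tau_{m+r}>K^{15}$.

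*Step 1: the motion after the long steps.* Run the chain test with $S=[m,m+r)$. Combining it with the seed test at horizon $n$ gives $E_n\ge N^{-C}\|x_n\|^2$ for $n\in S$. Hence $\|x_n\|\le N^C$ on $S$. By (3.4), also $\|g_n\|\ge r^{-1/2}$ on $S$.

Put $\Sigma_n=\sum_{l=m+d}^n\rho^{n-l}\|g_l-g_{l-1}\|$. For $n\ge m+d+\ell$ in this window, Lemma 3.1 gives, up to a negligible error,
$$\|x_{n+1}-x_n+h_ng_n\|\le CK\Sigma_n .$$
Therefore $\|g_{n+1}-g_n\|\le CK^{-2}(\|g_n\|+\Sigma_n)$. It follows that $U_n=\Sigma_n-K^{-3/2}\|g_n\|$ satisfies $U_{n+1}\le\frac{1+\rho}2U_n$.

From $n_0=m+d+2\ell$ on, we thus have $\Sigma_n\le2K^{-3/2}\|g_n\|$. On the *tail* $[n_0,m+r)$ this yields
$$\|g_n-g_{n_0}\|=o(\|g_{n_0}\|),\qquad\|x_{n+1}-x_n+h_ng_n\|=o(\|g_{n_0}\|).$$
Let $X=\|x_{n_0}\|$. Then $X\ge K^{14}$ and $K^{-4}X\le\|g_{n_0}\|\le5K^{-3}X$. So the tail points have norm $(1+o(1))X$, and their mutual distances are at least $4K^{-5}X$.

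*Step 2: the end of the cell.* Each of the at most $2d$ points with index in $[m,n_0)$ is closer than $2K^{-5}X$ to at most one tail point. Hence the tail contains $2\ell^4$ consecutive nodes that are at distance at least $2K^{-5}X$ from all other points of the window. Choose a regular $m'$ in the first half of these, and put
$$J=[m,m'),\qquad I=[m',m'+\ell^4).$$
Let $O$ consist of the remaining nodes and $*$.

From now on, $x,g,f,Q$ denote the chain test with $S=J$. This change leaves the points on $J$ fixed. It moves the points on $I$ by at most $K^2$, since $\sum_{j\in I}|H_{n,j}|\le CK\ell^4$ and $\|A\|\le4K^{-3}$. Consequently,
$$\|x_n-x_j\|\ge K^{-6}(X+\|x_n\|)\qquad(j\in I,\ n\in J\cup I,\ n\ne j).\tag{5.5}$$

*Step 3: a profile that returns to the origin.* Choose regular indices $m_1<\dots<m_{\ell+1}$ in $I$, at distance at least $2\ell$ from each other and from the ends of $I$. Let $\gamma_n=2^{-a}$ on $[m_a,m_{a+1})$ for $a\le\ell$, and $\gamma_n=0$ elsewhere. Put $Y_n=(H\gamma)_N-(H\gamma)_n$.

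By (3.1), $Y_n$ equals $\sum_{j\ge n}h_j\gamma_j$ plus one error term for each $m_a$. This term is negligible if $n\ge m_a+\ell$ or $a=\ell+1$. Otherwise it is $O(2^{-a}\bar h_{m_a})$, while by (5.1) the sum contains a corresponding portion of size at least $2^{-a}\ell\bar h_{m_a}/(4k)$. Hence $Y_0\ge1$, and $Y_n\ge\gamma_n$ up to a negligible error.

Define a second test, starting from the origin, by
$$g'=g1_J+\gamma w,\qquad f'=f1_J,\qquad w=-(H(g1_J))_N/Y_0 .$$
Then $x'_n=x_n$ on $J$. For $n\ge m'+\ell$ we have $x'_n=Y_nw$ up to a negligible error, so $x'_n$ is negligible on $O$. On $I$ we have $\|(H(g1_J))_n\|\le3X$, and so $\|w\|\le4X$.

*Step 4: combination.* We check $Q+K^{-20}Q'$ on each kind of pair.

- On $J\times J$, we have $Q'=Q\ge0$. On $O\times O$, we have $Q\ge0$ and $Q'=0$.
- For $j\in I$ and $i\in O$, both orders have $Q\ge0$. Moreover $Q'(j,i)=0$, and $Q'(i,j)=\gamma_j(Y_j-\gamma_j)\|w\|^2$ up to a negligible error.
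- For $j\in I$ and $n\in J\cup I$ with $n\neq j$, the size bounds above give $|Q'|\le K^2(X+\|x_n\|)^2$ in both orders. By (5.3) and (5.5), the combination is at least $K^{-17}(X+\|x_n\|)^2$.
- For $n\in J$ and $j\in O$, the values of $Q'$ agree, up to a negligible error, with those of $Q$ on the pair $\{n,*\}$. So (5.3) gives (5.4).

This proves the proposition. ∎

### 5.3. Amplification by selected cells

The *mass* of a cell is the time from its first node to the first node of the next cell, or to $t_N$ for the last cell. Fix $\eta\in(0,1/10]$. Then fix an integer $q$ that is large in terms of $\eta$ and the method. Put $b=\eta/(2q)$ and $R=30/b$.

Let $N'$ be $N$ or the first node of a cell. Select cells $J_1,\dots,J_r\subset[0,N']$, in increasing order, with masses $u_a\ge20V/\eta$. Let $s_a$ be the mass of the gap of unselected cells just before $J_a$. Let $s_{r+1}$ be the time remaining after $J_r$ until $t_{N'}$. Put
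$$\Lambda_a=\frac{12}\eta\sqrt{(v_a+V)(s_a+u_a+V)},$$
where $v_a$ is chosen in one of two ways.

**(S)** $v_a=s_a$.

**(R)** The gap contains cell boundaries at times $0=\theta_0<\theta_1<\dots<\theta_{q-1}=v_a$ before the start of $J_a$, with $\theta_l\ge R(\theta_{l-1}+V)$. In this case we require $\Lambda_a\le s_a$.

Call $\mathcal G_a=(1-5\eta)u_a/(s_a+\Lambda_a)$ the *gain* of $J_a$.

**Proposition 5.4.** *We have*
$$E_{N'}\ge c\min\Big\{1,\ \frac{(\mathcal G_1\cdots\mathcal G_r)^2}{s_{r+1}+V}\Big\}.$$

*Proof.* We work in $\mathbb R^{r+1}$, with $x_0=-e_1$ and $\xi_a(y)=-\langle y,e_a\rangle$. *Phase $a$* consists of $J_a$ and the gap before it. During this phase the iterates undo part of a displacement $D_a$ in $\xi_a$ and create a displacement $D_{a+1}$ in $\xi_{a+1}$. Set
$$D_1=1,\qquad G_a=\frac{(1-2\eta)D_a}{s_a+\Lambda_a},\qquad D_{a+1}=(1-3\eta)G_au_a .$$
Then $D_{a+1}\ge\mathcal G_aD_a$. If $D_a^2\ge t_N+V$ for some $a$, discard $J_a,\dots,J_r$ at the first such $a$. Thus all amplitudes may be assumed to be at most $N^C$.

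*Step 1: gradients.* Fix a phase and suppress its index. Define $\phi$ and $\Delta$ by
$$\sin\phi=\eta\sqrt{\frac{v+V}{s+u+V}},\qquad\Delta=\frac{\pi/2-\phi}q .$$
Then $\Lambda\sin\phi=12(v+V)$ and $u\sin\phi\le\Lambda/4$. For $0\le l\le q$, let
$$P_l=(1+\eta\Delta)^{l-q}\big(-\sin(\phi+l\Delta)\,e_a+\cos(\phi+l\Delta)\,e_{a+1}\big).$$

Stage $0$ is $J_a$. In case (R), stage $l$ lies between the boundaries $\theta_l$ and $\theta_{l-1}$, and stage $q$ is the rest of the gap. In case (S), the gap, if nonempty, is stage $1$, and we redefine $P_1=(1+\eta\Delta)P_0$. Set $g_n=GP_l$ on stage $l$.

All $P_l$ have norm at most $1$, and $\langle P_0,e_{a+1}\rangle\ge1-2\eta$. For $\nu_l=P_{l+1}-P_l$,
$$\|\nu_l\|\le4/q,\qquad\langle\nu_l,P_{l'}\rangle\ge b\quad(l'\ge l).\tag{5.6}$$
To see the second bound in case (R), note that it holds for $P_l$ and for the quarter-turn of $P_l$. The vector $P_{l'}$ is a nonnegative combination of these two, with coefficients summing to at least $1$. Case (S) is immediate.

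*Step 2: values.* Let $m_l$ be the first node of stage $l$, and let $\bar y=y_{m_0}$. Define affine functions $\lambda_l$ with gradients $P_l/G$ by two conditions. First, $\lambda_0(\bar y)=2V$. Second, $d_l=\lambda_{l+1}-\lambda_l$ vanishes at $y_{m_l-1}-\frac12h_{m_l-1}GP_{l+1}$.

Call $G^2\lambda_l$ the *facet* of the nodes in stage $l$, and let $f_n$ be the value at $y_n$ of the facet of $n$. The facet of $*$ is zero. Then $Q(i,j)$ is the facet of $i$ minus the facet of $j$, both evaluated at $y_i$.

By Lemma 3.1, the points $y_n$ follow the polygonal path with velocity $-g$, apart from a *shift* at each index $m$ where the gradient changes. This shift is at most $C\bar h_m$ times the jump. From $m+\ell$ on it is constant up to a negligible error.

Shifts inside the phase change each $\lambda_l$ by $O(K)$. The shift at the first node $m$ of the phase changes each $\lambda_l$ by at most $C\bar h_m(1+s/V)$. Indeed, $G_{a-1}/G\le C(s+\Lambda)/V$. In case (R) we have $\Lambda\le s$, and in case (S) the $e_a$-components of the $P_l$ are $O(\sin\phi)$.

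The first stage of a nonempty gap lasts at least $s/2$. Together with (5.1), this shows that in every stage of the gap, the effect of the initial shift is $o(1)$ times the time from node $m_l+\ell$ to the end of that stage.

*Step 3: comparison within a phase.* Write $h=h_{m_l-1}$ and $\tau_i=(t_i-t_{m_0})_+$. For a node $i<m_l$ of the phase, (5.6) gives
$$d_l(y_i)\ge b(t_{m_l}-t_i-h/2)-o(t_{m_l}-t_i)\ge0 .$$
Here we used that $t_{m_l}-t_i\ge V$ when $i$ precedes stage $l+1$.

For $i$ in stage $l$, up to a negligible error,
$$(y_i-y_{m_l-1})/G=-hP_{l+1}-(t_i-t_{m_l})P_l+(z_{i,m_l}+1)\nu_l .$$
Regularity gives $|z_{i,m_l}|+1\le C_2h$, with $C_2$ depending only on the method. Since $q$ is large,
$$d_l(y_i)\le-b(t_i-t_{m_l}+h/2)+16C_2h/q^2\le-\tfrac b3(t_i-t_{m_l-1}).$$
For $l\ge1$, this is at most $-9(\theta_{l-1}+V)$ at the last node of stage $l$. Hence $d_l(y_i)\le\tau_i-3V$ at all later nodes of the phase.

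Thus each node of the gap lies on the largest facet of its phase. Its value is also nonnegative. Indeed, $\langle P_0,P_l\rangle\ge0$ gives $\lambda_0(y_i)\ge2V-CK$, except possibly at the first $\ell$ nodes of the phase. At those nodes, the value exceeds the value at the end of the first stage.

For $i\in J_a$, with $c_1=b\underline h/3$, we obtain
$$\lambda_0(y_i)\ge V-\tau_i,\qquad\lambda_0(y_i)-\lambda_l(y_i)\ge c_1-q\tau_i^2/V\quad(l\ge1).\tag{5.7}$$
Finally, $\lambda_l(\bar y)\le2V$ for all $l$, and $\lambda_l(\bar y)\le-V$ for $l\ge2$.

*Step 4: comparison between phases.* Put $W_1=0$ and $W_{a+1}=\xi_{a+1}(\bar y)+\eta D_{a+1}$. On the nodes after $J_r$, use the single facet $G_{r+1}(\xi_{r+1}-W_{r+1})$, where $G_{r+1}=D_{r+1}/(4(s_{r+1}+V))$.

Since $KG_{a-1}=o(D_a)$, every node from the start of phase $a$ onward satisfies
$$\xi_a(y_n)-W_a\ge(1-\eta)D_a-G(s+u\sin\phi)-CK(G+G_{a-1})\ge G\Lambda/2.\tag{5.8}$$
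Likewise, $\xi_{r+1}(y_n)-W_{r+1}\ge D_{r+1}/2$ after $J_r$.

Consider a node after phase $a$. There $\xi_a$ is at most $\xi_a(\bar y)$, apart from shifts worth $O(K)$ in each $\lambda_l$. Also $\xi_{a+1}\ge W_{a+1}$. So $\lambda_l\le-V+CK$ for $l\ge2$, and $\lambda_l\le2V+CK-\eta D_{a+1}/(2G)$ for $l\le1$. All facets of phase $a$ are therefore nonpositive at that node.

Next, $\xi_{a+1}(\bar y)\le G(v+V)$. By (5.8), at the point with $\xi_a=W_a$ and $\xi_{a+1}=0$,
$$\lambda_l\le2V+(v+V)-\tfrac14\Lambda\sin\phi\le0 .$$
At $*$ and at all nodes before phase $a$ we have $\xi_{a+1}=0$. The facets of phase $a$ are thus at most $G_a(\xi_a-W_a)_+$ there. The same holds for the final facet.

This bound is zero except on $J_{a-1}$. On $J_{a-1}$, it is positive only if $\tau_i\ge\eta u_{a-1}/2$. Since $G_a\le G_{a-1}u_{a-1}/V$, it is then at most $2G_{a-1}^2\tau_i^2/(\eta V)$.

*Step 5: conclusion.* Together with (5.7), we have shown that
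$$Q(i,j)\ge G_a^2\,(c_1-C\tau_i^2/V)\qquad(i\in J_a,\ j\notin J_a),$$
and $Q(i,j)\ge0$ for all other pairs.

For each $a$, add the test of Proposition 5.3 for $J_a$ with weight $c_1G_a^2$. Then add the seed test. Because $V=K^{31}$, the sum has $Q\ge0$, and $\|x_0\|^2=2$.

If $N'$ lies after $J_r$, then $Q(N',*)\ge G_{r+1}D_{r+1}/2$. If $N'\in J_r$, then (5.2) gives $Q(N',*)\ge cG_r^2u_r^2/V$. Lemma 3.2 finishes the proof. ∎

With the choice (S), the gain satisfies
$$\mathcal G_a\ge c\min\Big\{\frac{u_a}{s_a+V},\sqrt{\frac{u_a}{s_a+V}}\Big\}.\tag{5.9}$$

### 5.4. Proof of Theorem 2.2

Fix a small $\varepsilon>0$ and put $p'=p+\varepsilon$. Take $\kappa>1$ from Lemma A.1. Choose $\eta$ with $(1-5\eta)\kappa>1$, and then $q$ as above. Finally, choose $\delta$ so small that
$$\sigma_0:=VK^{11\cdot4^q}\le N^\varepsilon.$$
Let $\mathcal M(x)$ be the number of cells of mass at least $x$, and put
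$$\mathcal N(\sigma)=\sum_{\text{cells}}\min\{1,u/\sigma\}=\frac1\sigma\int_0^\sigma\mathcal M(x)\,dx.$$

**Lemma 5.5.** *For $\sigma_0\le\sigma\le N^5$,*
$$\mathcal N(\sigma)\le CN(\sigma_0/\sigma)^{1/p'}+C\log N.\tag{5.10}$$

*Proof.* Fix $\sigma\ge\sigma_0$ and $x\in[\sigma,K\sigma]$. Put $\omega(s)=s+\sigma^{3/4}(s+V)^{1/4}$. Select all cells of mass at least $x$. In the segment of smaller cells before each of them, also select a set that minimizes the cost $\Pi$ of Lemma A.2.

Consider a cell of mass $u$ in a segment. Let $s$ and $s'$ be the unselected masses between it and the neighboring selected cells on its left and right. Optimality has two consequences.

- If the cell is unselected, then $u\,\omega(s+u+s')\le\kappa\omega(s)\omega(s')$. Hence $u\le\kappa\omega(s')$.
- If it is selected, the reverse inequality holds. This rules out $u=O(V)$, because it would then imply $u\ge c\,\omega(0)\gg V$.

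We claim that each selected cell, of mass $u$ and with preceding gap $s$, can be given a gain of at least
$$\frac{\min\{u,x\}}{\kappa\,\omega(s)}.$$
If $s+V\le\sigma K^{-3}$ or $u\ge K^3\sigma$, use (S). The claim then follows from (5.9) and $\omega(s)\ge\max\{s+V,\sigma^{3/4}(s+V)^{1/4}\}$.

Otherwise, let $\theta_l$ be the nearest cell boundary at a distance of at least $R(\theta_{l-1}+V)$ before the selected cell. The bound on unselected cells gives
$$\frac{\theta_l+V}\sigma\le C\Big(\frac{\theta_{l-1}+V}\sigma\Big)^{1/4}.$$
Since $\sigma\ge\sigma_0$, these boundaries lie in the gap and $v+V\le\sigma K^{-10}$. Hence $\Lambda=o(s)$, and (R) proves the claim.

Write $m=\mathcal M(x)$, and assume $m\ge1$. By Lemma A.2, the $i$th segment and the cell after it contribute a total gain of at least $cx/(\sigma n_i^{p'})$, where $\sum_in_i\le2\mathcal N(\sigma)$. By the arithmetic–geometric mean inequality, the product of all gains is at least
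$$\Big(\frac{cx}\sigma\Big(\frac m{2\mathcal N(\sigma)}\Big)^{p'}\Big)^m.$$
Proposition 5.4 and $E_N\le1/N$ bound this product by $N^3$. Therefore
$$\mathcal M(x)\le C\mathcal N(\sigma)(\sigma/x)^{1/p'}+C\log N.$$
Integration gives the same bound for $\mathcal N(x)$. Starting from $\mathcal N(\sigma_0)\le N+1$ and iterating at most $5/\delta+1$ times proves (5.10). ∎

*Proof of (a).* Put $X=\sigma_0N^{p'}$, and let $\Sigma(x)$ be the total mass of the cells with mass less than $x$. By (5.10),
$$\int_X^\infty\frac{\Sigma(x)}{x^2}\,dx=\mathcal N(X)\le C\log N.$$
So there is $x\in[X,XN^\varepsilon]$ with $\Sigma(x)\le Cx$.

Select the $O(\log N)$ cells of mass at least $x$, using (S) for each. By (5.9), $\mathcal G_a\ge\exp(-C(s_a+V)/x)$. The product of the gains is therefore bounded below by a constant. Proposition 5.4 gives
$$E_N\ge c/x\ge cN^{-p-3\varepsilon}.$$
Since $\varepsilon$ is arbitrary, (a) follows. ∎

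*Proof of (b).* We may assume $\gamma>1$. Let $\zeta=\limsup_n\log t_n/\log n$. By (3.2) and the Markov bound, $\gamma\le\zeta\le4$.

Apply Proposition 5.4 to a single cell of mass $u\ge20V/\eta$, using (S). Take for $N'$ the first node of the next cell, or $N$ for the last cell. This gives
$$E_{N'}\ge c\min\Big\{1,\frac{u^2}{V(t_{N'}+V)^2}\Big\}.$$
Since $E_{N'}=O(N'^{-\gamma})$, every cell has mass at most $U=N^{\zeta-\gamma/2+2\varepsilon}$.

Hence $t_N=U\mathcal N(U)$. Insert (5.10), take logarithms, and let $N\to\infty$ and then $\varepsilon\to0$. We obtain
$$\zeta\le\max\big\{1+(\zeta-\gamma/2)(1-1/p),\ \zeta-\gamma/2\big\}.$$
The second entry is smaller than $\zeta$, so $\zeta/p+\frac\gamma2(1-1/p)\le1$. Using $\zeta\ge\gamma$, we conclude that $\gamma\le2p/(1+p)$. ∎

## 6. Conclusions and future work

We determined the acceleration available to convergent explicit VLMs for the gradient flow. With bounded step-size ratios, the exponent is that of gradient descent. With arbitrary ratios, the exponents are those of the best Euler schedules, whatever the number of steps. Within these hypotheses, the rate $O(1/n^2)$ requires giving up zero-stability, as NAG-c does.

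Three questions remain open. Theorem 2.2 assumes strong zero-stability and a positive lower bound on the steps, and we do not know whether either can be dropped. Our bounds lose a factor $n^{o(1)}$, which is known to be unnecessary for the Euler method [4]. Finally, it would be useful to know the best rate when the stability constant $M$ is allowed to grow with $n$.

## Appendix A. Technical lemmas

**Lemma A.1.** *For every $p'>p$ there is $\kappa\in(1,\sqrt2)$ such that, for $x,y>0$,*
$$x+y+\kappa^2xy\ge1\quad\Longrightarrow\quad x^{1/p'}+y^{1/p'}\ge1 .$$

*Proof.* Let $\nu=1/p$. On the curve $x+y+xy=1$, put $\Phi(x)=x^\nu+y^\nu$ for $0\le x\le1$. The derivative $\Phi'$ has the sign of
$$(\nu-1)\log\frac x{1-x}+(\nu+1)\log(1+x)-\log2.$$
The derivative of this expression has at most two zeros in $(0,1)$. So $\Phi'$ has at most three.

We have $\Phi(0)=\Phi(\sqrt2-1)=\Phi(1)=1$, and $\Phi'(\sqrt2-1)=0$ by symmetry. By Rolle's theorem, each of the two subintervals contains exactly one critical point. Since $\Phi>1$ near $0$ and near $1$, we get $\Phi\ge1$. By monotonicity, the implication holds for $\kappa=1$ and exponent $1/p$.

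Now consider the exponent $1/p'$. We may assume $y\le x\le1$. If $y$ is below a small constant $y_0$, then $x^{1/p'}\ge x\ge1-3y$ and $y^{1/p'}\ge3y$. On $[y_0,1]^2$, the inequality for $\kappa=1$ is strict. By compactness it persists for $\kappa$ close to $1$. ∎

**Lemma A.2.** *Let $p'$ and $\kappa$ be as in Lemma A.1, let $\sigma\ge V>0$, and put $\omega(s)=s+\sigma^{3/4}(s+V)^{1/4}$. Given a finite sequence of masses $u_i$ and a set $T$ of indices, let $s_0,\dots,s_{|T|}$ be the total masses of the gaps left by $T$. Define*
$$\Pi(T)=\prod_{j=0}^{|T|}\omega(s_j)\prod_{i\in T}\frac\kappa{u_i}.$$
*Then*
$$\min_T\Pi(T)\le C\sigma\Big(1+\sum_i\min\{1,u_i/\sigma\}\Big)^{p'},$$
*where $C$ depends only on $p'$ and $\kappa$.*

*Proof.* Allow only the masses that are at least $\sigma$ to be selected. Call them $u_1,\dots,u_n$, and merge the others into fixed masses $r_0,\dots,r_n$ before, between and after them. Let $W$ be the resulting minimum. It suffices to prove
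$$W\le C\Big(\sum_j(r_j+\sigma)^{1/p'}\Big)^{p'}\tag{A.1}$$
for arbitrary $u_1,\dots,u_n\ge0$. We use induction on $n$. The case $n=0$ is immediate.

The function $W$ is continuous in $(u_1,\dots,u_n)$. It tends to zero at infinity, as one sees by selecting all $u_i\ge1$. Consider a point where it is maximal. If some $u_i$ vanishes there, the induction hypothesis applies. So assume that all $u_i$ are positive.

Adding $i$ to $T$ multiplies $\Pi$ by
$$\frac{\kappa\,\omega(s)\,\omega(s')}{u_i\,\omega(s+u_i+s')},$$
where $s$ and $s'$ are the new gaps next to $i$. This factor is strictly increasing in $s$ and $s'$, because $\log\omega$ is strictly concave. Hence
$$\Pi(T\cup T')\,\Pi(T\cap T')\le\Pi(T)\,\Pi(T'),$$
with strict inequality when $T$ and $T'$ are disjoint and nonempty. The optimal sets are therefore closed under intersection, and any two nonempty optimal sets meet.

The empty set is optimal. Otherwise, decreasing a mass common to all optimal sets would increase $W$. It is not the only optimal set, since otherwise increasing any mass would increase $W$. So there is a smallest nonempty optimal set $T_1$.

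Suppose that $T_1$ contains two indices $i,j$ with $u_i\le u_j$. Transfer a small amount of mass from $i$ to $j$. This increases the cost of every nonempty optimal set and leaves $\Pi(\emptyset)$ unchanged. We obtain a maximizer at which only the empty set is optimal, which is impossible. Thus $T_1=\{i\}$.

Write $s$ and $s'$ for the masses on the two sides of $i$. Then
$$W=\omega(s+u_i+s'),\qquad u_iW=\kappa\,\omega(s)\,\omega(s').$$
Moreover, $\omega(s)$ and $\omega(s')$ are the minimal costs of the two sides, since $\{i\}$ is optimal.

Choose $C'$ so that $\omega'\le\kappa$ on $[C'\sigma,\infty)$. If $s+s'\le C'\sigma$, then $u_i\le\kappa\omega(s)$ and $W\le C\sigma$. Otherwise,
$$W\le\omega(s)+\omega(s')+\kappa u_i .$$
Lemma A.1, with $x=\omega(s)/W$ and $y=\omega(s')/W$, gives
$$W^{1/p'}\le\omega(s)^{1/p'}+\omega(s')^{1/p'}.$$
The induction hypothesis for the two sides now proves (A.1). ∎
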